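# A SHORT PROOF OF EXISTENCE AND CONSISTENCY OF THE FIXED-KNOT PENALIZED SPLINE ESTIMATOR FOR PARTIALLY LINEAR SINGLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Yu and Ruppert (2004) give an existence and consistency theorem for the penalized spline estimator in a partially linear single-index model, with no bounds on the spline and linear coefficients. The knots and the design are fixed, the Gram matrices converge uniformly and have nonsingular limits, the true index is identifiable, and the smoothing parameter tends to zero. This note derives the theorem from a single lower bound on the penalized criterion. The bound shows that a minimizer exists for all large sample sizes, and Markov's inequality then gives consistency of all the parameters at once. The proof is self-contained and needs only mean zero, uncorrelated errors with bounded variances.

*Key words and phrases:* Compactification, consistency, nonlinear least squares, penalized spline, separable regression.

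## 1. Introduction

Suppose that the responses follow the partially linear single-index model

$$y_i=\eta_0(\alpha_0^{\mathsf T}x_i)+\beta_0^{\mathsf T}z_i+\epsilon_i, \tag{1}$$

in which

(i) the predictors $x_i\in\mathbf R^d$ and $z_i\in\mathbf R^{d_z}$ are nonrandom;

(ii) $\alpha_0$ is a unit vector with positive first coordinate, $\beta_0\in\mathbf R^{d_z}$, and $\eta_0=\delta_0^{\mathsf T}B$ for a fixed finite vector $B$ of continuous spline basis functions;

(iii) the errors have mean zero, are uncorrelated, and have variances at most $\sigma_0^2<\infty$.

Condition (iii) includes the usual case of independent errors with a common variance.

Yu and Ruppert (2002) fitted (1) by penalized least squares and proved consistency over a compact parameter space, in the tradition of Jennrich (1969). Theorem 1′ of Yu and Ruppert (2004) removes the bounds on $\beta$ and $\delta$. Its proof eliminates these coefficients by ridge regression, finds the uniform limit of the ridge solution, and treats three terms of a profiled sum of squares to obtain consistency of the index. A second stage, based on equicontinuity, recovers the coefficients. The required uniform law of large numbers is left to a technical report. The passage to the minimizer and the consistency of ridge regression are taken from the 2002 paper.

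Noncompact parameter spaces have also been treated in general nonlinear regression. Richardson and Bhattacharyya (1986) compactify the space, but they need a mean function that is bounded in the parameter. The closest general result known to me is that of Fasano and Maronna (2012), for unpenalized models with some linear parameters and independent, identically distributed observations. They split the linear parameter into a length and a direction, show that its estimate stays bounded, and then apply a consistency theorem of Huber (1967). Neither result covers the present setting.

In this note, the difference between a candidate mean vector and the true one is divided by one plus the norm of the candidate's coefficients. The quotient extends continuously to a compact set, and its limiting length vanishes only at the true parameter. This yields inequality (7) below, which controls nearby and arbitrarily distant parameters together. The proof therefore needs no profiling, no ridge asymptotics, no preliminary stochastic bound on the estimator, no limit for $n^{-1}\sum\epsilon_i^2$, and no general consistency theorem.

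The ingredients are classical, and the contribution is their combination in (7). Comparing the criterion with its value at the true parameter is standard; see Wu (1981) and van de Geer (1987). Huber (1967) divides a criterion by a growth function to control it at infinity. Adding directions as points at infinity is a familiar compactification, used for regression coefficients by Reverbel and Segers (2026). The covering argument at (8) is a first-moment version of the one behind Theorem 4 of Jennrich (1969).

Section 2 states the theorem and explains how its hypothesis and conclusion are to be read. Section 3 gives the complete proof.

## 2. Model and Main Results

### 2.1. Model and estimators

Following Yu and Ruppert (2004), write $\alpha(\phi)=(\sqrt{1-\|\phi\|^2},\phi^{\mathsf T})^{\mathsf T}$ and $\alpha_0=\alpha(\phi_0)$. Here $\phi$ ranges over a set $\Phi$, which is the closed unit ball of $\mathbf R^{d-1}$ or any compact subset of it containing $\phi_0$. Collect the coefficients in $\gamma=(\delta^{\mathsf T},\beta^{\mathsf T})^{\mathsf T}\in\mathbf R^p$. The parameter is $\theta=(\phi,\gamma)\in\Theta=\Phi\times\mathbf R^p$, with true value $\theta_0=(\phi_0,\gamma_0)$. All norms are Euclidean.

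Let $X_n(\phi)$ be the $n\times p$ matrix whose $i$th row is

$$n^{-1/2}\big(B(\alpha(\phi)^{\mathsf T}x_i)^{\mathsf T},\;z_i^{\mathsf T}\big).$$

It is continuous in $\phi$. With $y=(y_1,\dots,y_n)^{\mathsf T}$ and $e_n=n^{-1/2}(\epsilon_1,\dots,\epsilon_n)^{\mathsf T}$, model (1) reads $n^{-1/2}y=X_n(\phi_0)\gamma_0+e_n$. A penalized least squares estimator is a minimizer over $\Theta$ of

$$Q_n(\theta)=\|n^{-1/2}y-X_n(\phi)\gamma\|^2+\lambda_n\delta^{\mathsf T}D\delta, \tag{2}$$

where $\lambda_n\ge0$ and $D$ is symmetric and positive semi-definite. This is criterion (3) of Yu and Ruppert (2004).

### 2.2. Main results

**Assumption 1.** *The limit*

$$R(\phi,\phi^*)=\lim_{n\to\infty}X_n(\phi)^{\mathsf T}X_n(\phi^*) \tag{3}$$

*exists uniformly on $\Phi\times\Phi$, and $R(\phi,\phi)$ is positive definite for every $\phi\in\Phi$. With*

$$P(\phi)=R(\phi_0,\phi_0)-R(\phi_0,\phi)R(\phi,\phi)^{-1}R(\phi,\phi_0), \tag{4}$$

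*the function $\gamma_0^{\mathsf T}P(\phi)\gamma_0$ vanishes only at $\phi=\phi_0$.*

The matrix $P(\phi)$ is always positive semi-definite, being a Schur complement in a limit of Gram matrices.

**Theorem 1.** *Suppose that (i)–(iii) and Assumption 1 hold and that $\lambda_n\to0$. There is a nonrandom $n_0$ such that, for all $n\ge n_0$ and all $y\in\mathbf R^n$, criterion (2) has a minimizer $\hat\theta_n$ in $\Theta$, which can be chosen as a Borel function of $y$. Every such sequence $\hat\theta_n$ converges to $\theta_0$ in probability.*

These are Assumption 2′ and Theorem 1′ of Yu and Ruppert (2004), with weaker conditions on the errors and with two conventions made explicit. First, their assumption says that $P(\phi)$ has a unique zero. Their proof uses this to mean that $\gamma_0^{\mathsf T}P(\phi)\gamma_0$, the limit of their term $C_3$, has a unique zero, and Assumption 1 says so directly. Second, existence is asserted for large $n$. The same restriction is implicit in their formula (8), which inverts a matrix known to be nonsingular only for large $n$.

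Neither convention can be dropped, as two examples show. They play no part in the proof. Take $d=2$, $\Phi=[-1,1]$ and $B(v)=(1,v,v^2,(v-2)_+^2)^{\mathsf T}$. Let the $x_i$ be equidistributed on $[-3,3]^2$, and let $z_i=x_{i1}x_{i2}$. The convergence in (3) is then uniform, by equicontinuity. For $v=\alpha(\phi)^{\mathsf T}x$, the five regressors are linearly independent on the square, and their span contains $\alpha_0^{\mathsf T}x$ only if $\phi=\phi_0$. Thus $R(\phi,\phi)$ is positive definite, and the *matrix* $P(\phi)$ vanishes only at $\phi_0$, for every $\phi_0\in(-1,1)$. Yet with $\eta_0(v)=v^2$, the values $(\phi_0,\beta_0)=(2^{-1/2},0)$ and $(-2^{-1/2},2)$ produce identical data. No estimator is consistent at both.

For the second example, take $\eta_0(v)=(v-2)_+^2$. The knot line identifies the index, so Assumption 1 holds. Replace the first six design points by $\{-1,1\}\times\{-1,0,1\}$, with $z_i=0$ there, and let $\lambda_6=0$. Consider the responses $y_i=x_{i1}x_{i2}$, $i\le6$, which have positive probability if the errors are independent and uniform on $\{-1,0,1\}$. On these six points, with $a=\sqrt{1-\phi^2}$, we have $(v-2)_+=0$ and $v^2=a^2+2a\phi x_1x_2+\phi^2x_2^2$. The functions $1,x_1,x_2,x_1x_2,x_2^2$ are linearly independent there, so no fit is exact. But $(v^2-a^2)/(2a\phi)\to x_1x_2$ as $\phi\to0$. Hence $Q_6$ has no minimizer.

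Yu and Ruppert (2004) also remark that root-$n$ consistency and asymptotic normality follow from Theorem 1′ by a Taylor expansion, under further conditions. That step is not part of the theorem and is not treated here.

## 3. Proof of Theorem 1

Both assertions come from one inequality, which we derive first. Let

$$K=\Phi\times\{u\in\mathbf R^p:\|u\|\le1\},$$

a compact set. For $k=(\phi,u)\in K$, put $t=1-\|u\|$ and

$$g_n(k)=X_n(\phi)u-tX_n(\phi_0)\gamma_0 .$$

For $\theta\in\Theta$, put $s=1+\|\gamma\|$ and $k_\theta=(\phi,\gamma/s)$. The map $\theta\mapsto k_\theta$ is a homeomorphism of $\Theta$ onto the relatively open subset $\{t>0\}$ of $K$, with $t=1/s$ and $\gamma=u/t$. The residual vector in (2) equals $e_n-s\,g_n(k_\theta)$. Expanding its squared norm and discarding the nonnegative penalty at $\theta$ gives

$$Q_n(\theta)-Q_n(\theta_0)\ \ge\ s^2\|g_n(k_\theta)\|^2-2sW_n-\lambda_n\delta_0^{\mathsf T}D\delta_0, \tag{5}$$

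where $W_n=\max_{k\in K}|e_n^{\mathsf T}g_n(k)|$.

By (3), the continuous functions $g_n(k)^{\mathsf T}g_n(k')$ converge uniformly on $K\times K$. In particular, $\|g_n(k)\|^2$ converges uniformly to a continuous function $q(k)$. Completing the square,

$$q(k)=w^{\mathsf T}R(\phi,\phi)w+t^2\gamma_0^{\mathsf T}P(\phi)\gamma_0,\qquad w=u-tR(\phi,\phi)^{-1}R(\phi,\phi_0)\gamma_0. \tag{6}$$

Suppose $q(k)=0$. Both terms of (6) vanish, so $w=0$. This rules out $t=0$, which would give both $u=0$ and $\|u\|=1$. Hence $\phi=\phi_0$ by Assumption 1, and then $u=t\gamma_0$. So $q$ vanishes only at $k_{\theta_0}$.

Fix $r>0$. Removing the open set $\{k_\theta:\|\theta-\theta_0\|<r\}$ from $K$ leaves a compact set, on which $q$ has a positive minimum $2c$. By uniform convergence, $\|g_n\|^2\ge c$ on this set for all $n\ge n(r)$. Neither $c$ nor $n(r)$ depends on $y$. Put $Z_n=2W_n+\lambda_n\delta_0^{\mathsf T}D\delta_0$. Since $s\ge1$, (5) yields

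$$\boxed{\;Q_n(\theta)-Q_n(\theta_0)\ \ge\ s\,(cs-Z_n)\quad\text{whenever }\|\theta-\theta_0\|\ge r\text{ and }n\ge n(r).\;} \tag{7}$$

**(1) Proof of existence.**

Take $r=1$ and $n\ge n_0:=n(1)$, and fix $y$. By (7), $Q_n(\theta)\to\infty$ as $\|\gamma\|\to\infty$, uniformly in $\phi$. Since $Q_n$ is continuous and $\Phi$ is compact, the minimizers form a nonempty compact set.

The lexicographically smallest minimizer is a Borel function of $y$. To see this, let $f_j(y,a_1,\dots,a_{j-1})$ be the least $j$th coordinate among minimizers whose earlier coordinates are $a_1,\dots,a_{j-1}$, or $+\infty$ if there are none. The pairs $(y,\theta)$ in which $\theta$ is a minimizer form a closed set, by joint continuity of (2). Each set $\{f_j\le a\}$ is therefore a projection of a closed Euclidean set, and so a countable union of compact sets. Thus each $f_j$ is Borel, and applying $f_1,f_2,\dots$ in turn gives the coordinates of the chosen minimizer.

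**(2) Proof of consistency.**

Fix $r>0$ and let $n\ge\max\{n_0,n(r)\}$. Since $Q_n(\hat\theta_n)\le Q_n(\theta_0)$, inequality (7) shows that $\|\hat\theta_n-\theta_0\|\ge r$ forces $Z_n\ge c$. By Markov's inequality,

$$\Pr\big(\|\hat\theta_n-\theta_0\|\ge r\big)\le\frac{2\,\mathrm EW_n+\lambda_n\delta_0^{\mathsf T}D\delta_0}{c}.$$

It remains to show that $\mathrm EW_n\to0$.

Fix $\tau>0$. The functions $\|g_n(k)-g_n(k')\|^2$ converge uniformly to a continuous function $\rho(k,k')$ that vanishes when $k=k'$. By compactness, finitely many open sets $\{k:\rho(k,k_j)<\tau^2/2\}$, $j=1,\dots,N$, cover $K$. So for all large $n$, every $g_n(k)$ lies within $\tau$ of some $g_n(k_j)$, and the Cauchy–Schwarz inequality gives

$$W_n\le\tau\|e_n\|+\sum_{j=1}^N|e_n^{\mathsf T}g_n(k_j)|. \tag{8}$$

By (iii), $\mathrm E\|e_n\|^2\le\sigma_0^2$, and $\mathrm E(e_n^{\mathsf T}b)^2\le\sigma_0^2\|b\|^2/n$ for every nonrandom $b\in\mathbf R^n$. Therefore

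$$\mathrm EW_n\le\tau\sigma_0+\frac{\sigma_0}{\sqrt n}\sum_{j=1}^N\|g_n(k_j)\|\ \longrightarrow\ \tau\sigma_0,$$

because $\|g_n(k_j)\|^2\to q(k_j)<\infty$. As $\tau$ is arbitrary, $\mathrm EW_n\to0$. ∎
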